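# The Euler equation of a consumption-investment problem: a short proof by fixed saving rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruz-Suárez, Montes-de-Oca and Zacarías proved that the optimal policy of a discounted consumption-investment problem solves an Euler equation, and that every solution satisfying a transversality condition is optimal. This paper gives a short, self-contained proof of that theorem. The initial investment is varied while all later saving rates are held fixed. One first-order condition then yields the Euler equation, and also the necessity of the transversality condition. The proof uses no optimality equation, no envelope theorem, and neither concavity nor differentiability of the value function. The assumptions are weaker than the original ones: increasing, concave and differentiable utility and production functions, no output from zero wealth, a utility with finite value and infinite slope at zero, positive i.i.d. returns, and a finite optimal value. The logarithmic utility is treated separately, under an integrability condition.

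*Keywords:* discounted Markov decision processes, stochastic Euler equation, transversality condition, saving rate, consumption and investment problems

*Classification:* 90C40, 93E20, 91B62

## 1. INTRODUCTION

This paper deals with the consumption-investment problem of [5]. In each period an investor's wealth produces an output. Part of the output is consumed, and the rest is invested at a random return. The main result of [5], Lemma 5.6 there, characterizes the optimal policy by an Euler Equation (EE) and a transversality condition.

The harder half of that result is the necessity of the EE. The natural argument is to invest slightly less today and make up the difference out of tomorrow's consumption. But tomorrow's consumption is random and need not be bounded away from zero, so this variation may be infeasible however small it is.

The usual proofs therefore pass through the optimal value function $V$. In [5], $V$ is shown to be twice differentiable by means of a smooth density and domination hypotheses. The shortest earlier route known to the author comes from stochastic growth theory (see [4, 7, 10] and [12, Chapter 12]; a detailed risk-sensitive version is in [2]). It has five steps:

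1. the optimality equation;
2. the concavity of $V$;
3. the interiority of the optimal policy;
4. the envelope theorem of [3, 10];
5. a differentiation under the expectation.

The proof below removes steps 1, 2 and 4. It uses another variation: after changing the first investment, the investor saves the same *fraction* of output as before, along each realization of the returns. This is automatically feasible. By concavity, the relative size of the disturbance never grows. That one bound excludes zero consumption, justifies the differentiation, and gives the transversality condition.

Several ingredients have precedents. Kamihigashi [6] proves the necessity of transversality conditions by shrinking an optimal path proportionally, which is a one-sided variation. Here the scale factor is updated through the production function, so the variation is feasible in both directions. With linear production it reduces to the rescaling of a strategy that is familiar in portfolio theory (compare the formula for the marginal value of wealth in [8]). Explicit series for the adjoint variable, analogous to (4) below, are used in deterministic control in [1].

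The sufficiency half is the classical tangent-line argument (see [5, 9] and [13, Theorem 4.15]), and no novelty is claimed for it. It is written here with a supermartingale, which settles integrability and covers nonstationary competitors. For growth models in which transversality need not be checked, see [11].

Section 2 fixes the notation, and Section 3 records an elementary inequality. Section 4 describes the problem and compares its assumptions with those of [5]. The theorem is proved in Section 5. Section 6 treats the logarithmic and power utilities.

## 2. MARKOV DECISION PROCESSES: BASICS

Consider a system with states $x_t$ and actions $a_t\in A(x_t)$, in which $x_{t+1}$ is a measurable function of $x_t$, $a_t$ and a shock $\xi_t$. The shocks are i.i.d., with generic element $\xi$.

A *policy* selects each action, possibly at random, from the observed history. All policies are realized with the same shocks, and $\xi_t$ is independent of $(\xi_0,\dots,\xi_{t-1},a_0,\dots,a_t)$. The set of policies is $\Pi$. The set of stationary policies, $a_t=f(x_t)$ with $f$ measurable, is $\mathbb F$.

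Given a utility $U$ and a discount factor $\alpha\in(0,1)$, put

$$
v(\pi,x)=E_x^\pi\sum_{t=0}^\infty\alpha^tU(a_t),\qquad V(x)=\sup_{\pi\in\Pi}v(\pi,x).
$$

**Definition 2.1.** A policy $\pi$ is *optimal* if $v(\pi,x)=V(x)$ for every initial state $x$.

The indices of $E_x^\pi$ are dropped when the trajectory is clear.

## 3. A PRELIMINARY RESULT

**Lemma 3.1.** Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $g(0)=0$. For $y\ge0$ and $\lambda>0$, the number $g(\lambda y)$ lies between $g(y)$ and $\lambda g(y)$. In particular,

$$
|g(\lambda y)-g(y)|\le|\lambda-1|\,g(y). \tag{1}
$$

*Proof.* If $\lambda\le1$, concavity and monotonicity give $\lambda g(y)\le g(\lambda y)\le g(y)$. If $\lambda>1$, apply this to $1/\lambda$ and $\lambda y$. $\square$

## 4. CONSUMPTION-INVESTMENT PROBLEM

Wealth $x_t\ge0$ produces the output $h(x_t)$. The investor consumes $a_t\in A(x_t)=[0,h(x_t)]$ and invests the remainder:

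$$
i_t=h(x_t)-a_t,\qquad x_{t+1}=\xi_t\,i_t. \tag{2}
$$

Maximizing $v$ for this system is the Consumption-Investment Problem (CIP).

**Assumption 4.1.**

- a) $h:[0,\infty)\to[0,\infty)$ is concave, $h(0)=0$, and $h$ is differentiable on $(0,\infty)$ with $h'>0$.
- b) $\xi>0$ almost surely.

**Assumption 4.2.**

- a) $U:[0,\infty)\to\mathbb R$ is increasing and concave, and it is differentiable on $(0,\infty)$ with $U'(0+)=\infty$.
- b) $V(x)<\infty$ for every $x$.

Subtracting a constant from $U$ changes nothing, so it is assumed that $U(0)=0$. Then $U\ge0$, and Lemma 3.1 applies to both $h$ and $U$. Moreover, for every $c>0$,

$$
U(\varepsilon c)/\varepsilon\ \ge\ c\,U'(\varepsilon c)\to\infty\qquad\text{as }\varepsilon\downarrow0. \tag{3}
$$

A policy $f\in\mathbb F$ is called *interior* if $0<f(x)<h(x)$ for all $x>0$.

### 4.1. Remarks about the CIP

1. The hypotheses of [5] imply those above. The conditions on $h$ and $U$ are contained in Assumptions 4.1 and 4.2 of [5], where $U$ is also real-valued on $[0,\infty)$. The return has a density there, so it is positive almost surely. Finally, $V$ is real-valued by Assumption 2.5 a) and Definition 2.2 of [5].

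2. Second derivatives, strict concavity, the condition $U'(\infty)=0$ and the density of $\xi$ are not needed. Neither are the domination and interchange hypotheses 4.2 d), 4.2 e) and 5.4 of [5].

3. The existence of an optimal policy is a separate question, which [5] settles by citation. It plays no part here. The auxiliary results of [5] on smoothness and value iteration are neither used nor reproved.

## 5. MAIN RESULTS ABOUT THE CIP

Assumptions 4.1 and 4.2 are in force throughout this section. Given $f\in\mathbb F$ and $x>0$, let $(x_t,a_t,i_t)$ be the trajectory of $f$ from $x_0=x$.

**Lemma 5.1.** If $f\in\mathbb F$ is optimal, then $f(x)<h(x)$ for all $x>0$.

*Proof.* If $f(x)=h(x)$, then wealth is zero from time 1 on, so $V(x)=U(h(x))$. Invest instead a small $\varepsilon\in(0,1)$, and consume the whole output at time 1. The loss at time 0 is $O(\varepsilon)$. Choose $s>0$ with $P(\xi\ge s)>0$. Since $h(\varepsilon s)\ge\varepsilon h(s)$, the gain at time 1 is at least $\alpha P(\xi\ge s)\,U(\varepsilon h(s))$. By (3), the gain exceeds the loss for small $\varepsilon$, contradicting optimality. $\square$

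For $x>0$, define the elasticity of output and the value of investment in utility terms by

$$
\eta(x)=\frac{x\,h'(x)}{h(x)},\qquad q(x)=\bigl(h(x)-f(x)\bigr)\,U'(f(x)).
$$

**Lemma 5.2.** If $f\in\mathbb F$ is optimal, then $f$ is interior and, for all $x>0$,

$$
q(x)=E\sum_{t=1}^\infty\alpha^t\,\eta(x_1)\cdots\eta(x_t)\,a_tU'(a_t)\ \le\ V(x). \tag{4}
$$

*Proof.* By Lemma 5.1, all $x_t$ and $i_t$ are positive almost surely. For $0<\lambda\le h(x)/i_0$, put

$$
\rho_0=\lambda,\qquad \rho_t=\frac{h(\rho_{t-1}x_t)}{h(x_t)},\quad t\ge1.
$$

Consider the plan that invests $\rho_ti_t$ at each time $t\ge0$. At time 0 it consumes $h(x)-\lambda i_0\ge0$. At time $t\ge1$ its wealth is $\rho_{t-1}x_t$ and its output is $\rho_th(x_t)$, so it consumes $\rho_ta_t\ge0$. The plan is thus feasible, and from time 1 on it has the same saving rates as $f$. It is a policy, because its investments are positive and so (2) recovers the past shocks from its history.

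Its reward is

$$
J(\lambda)=U(h(x)-\lambda i_0)+\Phi(\lambda),\qquad\text{where }\ \Phi(\lambda)=E\sum_{t=1}^\infty\alpha^tU(\rho_ta_t).
$$

By optimality, $J(\lambda)\le J(1)=V(x)$.

Applying (1) to $h$ gives $|\rho_t-1|\le|\rho_{t-1}-1|\le\dots\le|\lambda-1|$. Applying it to $U$ then gives

$$
|U(\rho_ta_t)-U(a_t)|\le|\lambda-1|\,U(a_t),\qquad\text{hence}\qquad|\Phi(\lambda)-\Phi(1)|\le|\lambda-1|\,V(x). \tag{5}
$$

If $f(x)=0$, then $J(1-\varepsilon)\le J(1)$ and (5) give $U(\varepsilon h(x))\le\varepsilon V(x)$, contrary to (3). As $x>0$ is arbitrary, $f$ is interior. So every $a_t$ is positive almost surely, and $\lambda=1$ is an interior maximum point of $J$.

At $\lambda=1$, every $\rho_t$ equals 1, and the chain rule gives $d\rho_t/d\lambda=\eta(x_1)\cdots\eta(x_t)$. By (5) and dominated convergence, $\Phi'(1)$ exists, equals the series in (4), and is at most $V(x)$. The condition $J'(1)=0$ says that $q(x)=\Phi'(1)$. $\square$

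The following theorem contains Lemma 5.6 of [5]. It also shows that the transversality condition is necessary.

**Theorem 5.3.** Under Assumptions 4.1 and 4.2, a policy $f\in\mathbb F$ is optimal if and only if it is interior and satisfies, for every $x>0$, the Euler equation

$$
U'(f(x))=\alpha E\Bigl[h'\bigl(\xi(h(x)-f(x))\bigr)\,U'\bigl(f(\xi(h(x)-f(x)))\bigr)\,\xi\Bigr] \tag{6}
$$

and the transversality condition

$$
b_t:=\alpha^tE_x^f\bigl[h'(x_t)\,U'(f(x_t))\,x_t\bigr]\to0\qquad\text{as }t\to\infty. \tag{7}
$$

*Proof.* For an interior $f$, multiplication by $i_0$ shows that (6) is equivalent to

$$
q(x)=\alpha E\bigl[x_1h'(x_1)U'(a_1)\bigr]. \tag{8}
$$

If (8) holds for all $x>0$, the Markov property gives

$$
b_{t+1}=\alpha^tE\,q(x_t). \tag{9}
$$

*Necessity.* Let $f$ be optimal, and hence interior. Split off the first term of the nonnegative series (4), condition on $x_1$, and use (4) again at $x_1$:

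$$
q(x)=\alpha E\bigl[\eta(x_1)\bigl(a_1U'(a_1)+q(x_1)\bigr)\bigr]=\alpha E\bigl[\eta(x_1)\,h(x_1)\,U'(a_1)\bigr].
$$

This is (8). Next, (9) and the bound $q\le V=v(f,\cdot)$ give

$$
0\le b_{t+1}\le\alpha^tE\,v(f,x_t)=\sum_{s\ge t}\alpha^sE\,U(a_s).
$$

The right side is the tail of a convergent series, so (7) holds.

*Sufficiency.* At $x=0$ there is only one feasible trajectory, so fix $x>0$. Let $(\bar x_t,\bar a_t,\bar\imath_t)$ be the trajectory of any $\pi\in\Pi$ from $x$. Put

$$
p_t=\alpha^tU'(a_t),\qquad d_t=\bar\imath_t-i_t,\qquad M_t=\sum_{s=0}^t\alpha^s\bigl(U(\bar a_s)-U(a_s)\bigr)+p_td_t.
$$

The concavity of $U$, followed by that of $h$, gives

$$
\alpha^t\bigl(U(\bar a_t)-U(a_t)\bigr)+p_td_t\ \le\ p_t\bigl(h(\bar x_t)-h(x_t)\bigr)\ \le\ p_th'(x_t)(\bar x_t-x_t).
$$

Hence $M_0\le0$ and, since $\bar x_{t+1}-x_{t+1}=\xi_td_t$,

$$
M_{t+1}\le M_t+\bigl(p_{t+1}h'(x_{t+1})\xi_t-p_t\bigr)d_t.
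$$

By (6) at $x_t$, the last term has conditional mean zero given $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1},\bar a_0,\dots,\bar a_t)$. Thus $E[M_{t+1}\mid\mathcal F_t]\le M_t$.

By (9) and (7), $E[p_Ti_T]=b_{T+1}$ is finite for large $T$. For such $T$, the variable $M_T$ has the integrable lower bound $-\sum_{t\le T}\alpha^tU(a_t)-p_Ti_T$. It may therefore be conditioned successively on $\mathcal F_{T-1},\dots,\mathcal F_0$, which gives $EM_T\le0$. Since $d_T\ge-i_T$, it follows that

$$
E\sum_{t=0}^T\alpha^tU(\bar a_t)\le E\sum_{t=0}^T\alpha^tU(a_t)+b_{T+1}. \tag{10}
$$

Letting $T\to\infty$ gives $v(\pi,x)\le v(f,x)$. $\square$

**Remark 5.4.** Interiority only ensures that the derivatives in (6) are taken at positive arguments. If (6) and (7) are instead read in $[0,\infty]$, with $U'(0)=\infty$ and $h'(0)=h'(0+)$, then they imply interiority.

Indeed, $f(x)=h(x)$ at some $x>0$ would make only the right side of (6) infinite. So investment is positive, and (9) holds. The inequalities $yh'(y)\le h(y)$ and $aU'(a)\le U(a)$, for $y,a>0$, give

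$$
yh'(y)U'(f(y))\le U(f(y))+q(y),
$$

where both sides are infinite if $f(y)=0$. Hence $b_t\le\alpha^tE\,U(a_t)+b_{t+1}$. By (7), $b_0\le V(x)<\infty$, which forces $f(x)>0$.

## 6. EXAMPLES

### 6.1. Example: logarithmic utility

The utility $U=\ln$, with $\ln0=-\infty$, is used as an example in [5], although it is not finite at zero. The same proof covers it. Other utilities that are unbounded below are not considered here; for those, see [7].

**Proposition 6.1.** Let $U=\ln$, and let Assumption 4.1 hold. Suppose that, for every $x>0$, one has $V(x)>-\infty$ and $E_x^\pi\sum_t\alpha^t\ln^+a_t<\infty$ for all $\pi\in\Pi$. Then the equivalence in Theorem 5.3 holds.

*Proof.* An optimal $f$ is interior, because $a_0=0$ or $a_1=0$ would give the reward $-\infty$. In the proof of Lemma 5.2, replace (5) by

$$
|U(\rho_ta_t)-U(a_t)|=|\ln\rho_t|\le2|\lambda-1|\qquad\text{for }|\lambda-1|\le\tfrac12.
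$$

The equality in (4), and then (6), follow as before. Since $\eta\le1$ and $aU'(a)=1$, that equality gives $q\le\alpha/(1-\alpha)$. So (9) yields (7).

For sufficiency, only competitors with $v(\pi,x)>-\infty$ matter. For these, the integrable lower bound on $M_T$ is $-\sum_{t\le T}\alpha^t(|\ln\bar a_t|+\ln^+a_t)-p_Ti_T$. Thus (10) holds. Its sums converge to the respective rewards, because their positive parts are summable. $\square$

Now take $h(x)=x^\gamma$ with $0<\gamma<1$, and suppose that $E|\ln\xi|<\infty$. Under any policy,

$$
\ln^+a_t\le\ln^+x_t\le\ln^+x+\sum_{s<t}\ln^+\xi_s.
$$

Under $f(x)=(1-\alpha\gamma)x^\gamma$, one has $\ln x_{t+1}=\gamma\ln x_t+\ln(\alpha\gamma\xi_t)$, so $E|\ln a_t|$ is bounded. The hypotheses of Proposition 6.1 therefore hold.

For this $f$,

$$
q(x)=\frac{\alpha\gamma}{1-\alpha\gamma},\qquad xh'(x)U'(f(x))=\frac{\gamma}{1-\alpha\gamma}.
$$

Thus (8) and (7) hold, and $f$ is optimal.

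### 6.2. Example: power utility

Take $U(a)=ca^\gamma/\gamma$ with $c>0$ and $0<\gamma<1$, and take $h(x)=x$. Suppose that $\xi>0$ almost surely and that $\mu=E\xi^\gamma$ satisfies $\alpha\mu<1$. Under any policy $Ea_t^\gamma\le\mu^tx^\gamma$, so $V$ is finite.

For $f(x)=(1-\sigma)x$ with $0<\sigma<1$, equation (6) reduces to $\sigma^{1-\gamma}=\alpha\mu$. With this value of $\sigma$,

$$
b_t=c(1-\sigma)^{\gamma-1}x^\gamma\sigma^t\to0.
$$

By Theorem 5.3, the policy $f(x)=\bigl(1-(\alpha\mu)^{1/(1-\gamma)}\bigr)x$ is optimal.
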